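\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}[section]
\numberwithin{equation}{section}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue}
\allowdisplaybreaks

\begin{document}

\title{Nash Equilibrium Seeking with Bounded Update Rates and a Payoff-Independent Settling Time for Monotone Games on Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that players with bounded update rates can reach a Nash equilibrium by a deadline that does not depend on their payoffs. We consider monotone $N$-player games with continuously differentiable payoffs and compact action intervals, each of which can be crossed in time at most $\tau$. The players are numbered, know $N$ and $\tau$, share a clock, and measure only their own payoffs. One deterministic law brings every such game to an exact Nash equilibrium by time $\mathcal{O}(\tau N^{6}\ln N)$. It needs no strong monotonicity, Lipschitz constant, communication network, or nondegeneracy of the interactions. This law uses exact measurements and infinitely many probes. When the pseudo-gradient has a known bound and Lipschitz constant, finitely many sufficiently accurate samples give an $\varepsilon$-Nash equilibrium by the same deadline, for any prescribed $\varepsilon>0$. No deadline below $\tau N/2$ is possible in general, even for a central controller.
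\end{abstract}

\section{Introduction}\label{sec1}

In a noncooperative game, each player chooses an action and receives a payoff that also depends on the actions of the others. A \textit{Nash equilibrium} is a profile of actions from which no one gains by deviating alone \cite{Nash}. In many applications the players must find such a profile while the game is being played. They have no model of the payoffs, and their actions, such as prices or positions, can change only at a limited rate.

\textit{Extremum seeking} (ES) removes the need for a model by probing the measured payoff. It has been used for Nash equilibrium seeking (NES) in \cite{FKB,DSEJ}, and in merely monotone games in \cite{KG}. Rodrigues, Oliveira, Krsti\'c and Ba\c{s}ar \cite{ROKB} brought the ES law with \textit{bounded update rates} of \cite{SK} to games. They obtain local convergence to a neighborhood of the equilibrium of a diagonally dominant quadratic game, at a speed set by the unknown interaction matrix. A Newton-based bounded law, for a single objective and with local guarantees, is given in \cite{Karimi}. The fixed-time NES of \cite{PKB} makes the settling time independent of the initial condition. However, it relies on a communication network, does not impose a prescribed rate bound, and has a settling-time estimate that depends on the payoffs.

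These works lead to a basic question. If the update rates are bounded and the payoffs are unknown, can any deadline be promised? A rate bound prevents the players from overcoming poor conditioning by raising their gains. For a central controller, results on chasing nested convex bodies suggest a positive answer, since they bound the distance traveled in terms of dimension and initial size alone \cite{FL,Bansal,Argue,Sellke}. See \cite{GBR,MG} for related results on movement in convex optimization. But a controller of that kind needs the whole pseudo-gradient, whereas each player sees one payoff. The players cannot count on signaling through their payoffs either. Influence may be one-way, and it may be confined to a tiny unknown part of the action space.

In this paper, we answer the question for monotone games with $C^1$ payoffs and compact action intervals. Let $\tau$ be the longest time that a player needs to cross its interval. Numbered players who know $N$ and $\tau$, share a clock, and measure only their own payoffs can reach an exact equilibrium by time $6000\,\tau N^6\ln N$, with one law for all such games (Theorem~\ref{thm:main}). On $\mathbb{R}^N$, a variant needs no prior bound on the location of an equilibrium, provided one exists (Corollary~\ref{cor:global}). With known regularity bounds, finitely many sufficiently accurate samples give any prescribed accuracy by the same deadline (Theorem~\ref{thm:finite}). Thus poor conditioning and high accuracy can be paid for entirely in measurement precision and bandwidth. Some dependence on $N$ is necessary, since even a central controller may need time $\tau N/2$ (Theorem~\ref{thm:lower}).

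The main idea is that a failure of best responses creates the means to repair it. If a satisfied player becomes dissatisfied, another player's move has changed its marginal payoff, and that move can be replayed to carry a message. Players who can exchange messages in both directions form a group and compute a joint response. We prove that $2N-1$ rounds of group responses always end at an equilibrium, whether or not the players ever become fully connected. Each group uses a cutting-plane method whose queries are equilibria of very small boxes. Small boxes take little time to search, and they give cuts whose depth does not depend on the payoffs.

Several ingredients come from earlier work. Signaling through the plant is classical in decentralized control \cite{KO}, and signaling through rewards is used in multiplayer bandits \cite{BP}. Payoff-based learning in finite games commonly secures mutual influence by an interdependence or genericity assumption \cite{Young,Bab}, which we do not make. Cutting planes for variational inequalities are treated in \cite{MP}, induction on the dimension appears in \cite{Bansal,SS}, and small-ball queries appear in \cite{Carmon}. The combination of centroid cuts with cheap work at a smaller scale follows \cite{Argue}. Our count of rounds resembles the path-based computation of strong components \cite{Gabow}. To our knowledge, the construction of the groups and the resulting payoff-independent deadline are new. The law is a protocol that all players are assumed to follow, and its purpose is to establish what is achievable. It is not a practical substitute for a sinusoidal ES loop.

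Section~\ref{sec2} describes the games and the information available to the players. Section~\ref{sec3} develops probing and signaling under a rate bound, and Section~\ref{sec4} assembles the NES law. The main theorem is proved in Section~\ref{sec5}, and inexact measurements are treated in Section~\ref{sec6}. Section~\ref{sec7} gives an example and the lower bound, and Section~\ref{sec8} concludes. The Appendix states the two classical theorems that we use.

\section{Problem Formulation}\label{sec2}

There are $N\geq2$ players. Player $i$ has an action $\theta_i\in[a_i,b_i]$, with $a_i<b_i$, and seeks to maximize the measured payoff $y_i(t)=J_i(\theta(t))$. Its action is absolutely continuous in time and must satisfy
\begin{align}
|\dot\theta_i(t)|\leq r_i \quad\text{for almost all } t\,, \label{eq:rate}
\end{align}
where $r_i>0$ is prescribed. We write
\begin{align}
X=\prod_{i=1}^N[a_i,b_i]\,,\qquad \tau=\max_i\frac{b_i-a_i}{r_i}\,,\qquad g_i=\frac{\partial J_i}{\partial\theta_i}\,.
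\end{align}

\begin{assum}\label{as:mon}
The \textit{unknown} payoffs are $C^1$ on $X$, and the pseudo-gradient $g=[g_1,\ldots,g_N]^\top$ satisfies
\begin{align}
\langle g(x)-g(x'),x-x'\rangle\leq0\,,\quad\forall x,x'\in X\,. \label{eq:mon}
\end{align}
\end{assum}

This class contains concave potential games and concave-convex zero-sum games. It contains the quadratic games with $g(\theta)=H\theta+h$ and $H+H^\top\leq0$, including the oligopoly in \cite{ROKB}, although not every diagonally dominant game. Equilibria need not be unique or interior.

\begin{assum}\label{as:info}
The players share a clock. Player $i$ knows $i$, $N$, $\tau$, its own interval, and the past of $\theta_i$ and $y_i$. It receives no other signal.
\end{assum}

A \textit{law} consists of steps on a timetable fixed in advance. At the start of a step, each player uses its own record to choose its motion for the whole step. Our timetables may be infinite, but their starting times are well ordered, and (\ref{eq:rate}) determines the profile at accumulation times by continuity. Hence each game and initial profile produce exactly one trajectory.

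The substitution $\theta_i=a_i+(b_i-a_i)x_i$ multiplies $g_i$ by $b_i-a_i$ and preserves (\ref{eq:mon}). If time is measured in units of $\tau$, then $|\dot x_i|\leq1$ implies (\ref{eq:rate}). We therefore work in \textit{normalized variables}, with $X=[0,1]^N$ and unit rate bounds.

Consider a box $Y=\prod_iY_i\subseteq X$, where $Y_i=[\alpha_i,\beta_i]$ has length $w_i\geq0$. A player with $w_i=0$ is frozen. For $z\in Y$, define the \textit{residual}
\begin{align}
R_i(z;Y)=\begin{cases}
0\,, & \text{if } g_i(z)>0 \text{ and } z_i=\beta_i\,,\\
0\,, & \text{if } g_i(z)<0 \text{ and } z_i=\alpha_i\,,\\
g_i(z)\,, & \text{otherwise}\,.
\end{cases}
\end{align}
Let $E(Y)$ be the set of $z\in Y$ with $R(z;Y)=0$. Equivalently, $\langle g(z),v-z\rangle\leq0$ for all $v\in Y$. By (\ref{eq:mon}), each payoff is concave in its owner's action, so $E(Y)$ is the set of Nash equilibria of the game restricted to $Y$. It is closed, and it is nonempty by the Appendix. For $z\in Y$ and $z^*\in E(Y)$, we have
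\begin{align}
\langle R(z;Y),z^*-z\rangle\geq\langle g(z),z^*-z\rangle\geq\langle g(z^*),z^*-z\rangle\geq0\,. \label{eq:key}
\end{align}
The first inequality holds because the terms deleted in passing from $g$ to $R$ are nonpositive, and the second is (\ref{eq:mon}).

\section{Probing and Signaling with Bounded Update Rates}\label{sec3}

A \textit{probe} of duration $d\in(0,1]$ at a profile $x$ is the following motion. One at a time, the players move at unit speed toward the farther endpoint of $[0,1]$, by a positive distance of at most $d/(2N)$, and return. The right derivative of $y_i$ when Player $i$ departs is $\pm g_i(x)$, with a known sign. Thus each player learns its own $g_i(x)$, using an arbitrarily small amount of time and movement.

For the rest of this section, fix a box $Y$ that contains the current profile and has sides at most $\ell\in(0,1]$, where $\ell$ is known to all. A \textit{link} is a triple $(p,q,j)$ such that $p,q\in Y$ differ at most in coordinate $j$. Player $j$ is its \textit{sender}. Every player knows $j$ and stores only its own coordinates of $p$ and $q$. Player $i\neq j$ \textit{hears} the link if $g_i(p)\neq g_i(q)$.

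\begin{lemma}\label{lem:pulse}
For any link $(p,q,j)$, there is a step of duration $5\ell$ in which Player $j$ transmits a number $\nu\in[0,1]$ of its choice. Every other player learns whether it hears the link and, if it does, learns $\nu$.
\end{lemma}

\begin{proof}
The players first move to $p$, in time $\ell$. Define a nominal path $\gamma:[0,3]\to Y$ as follows. It moves linearly from $p$ to $q$ on $[0,1]$ and rests at $q$ on $[1,1+\nu]$. It returns linearly to $p$ on $[1+\nu,2+\nu]$ and then rests at $p$. Only Player $j$ moves along $\gamma$, so no one else needs to know $\nu$.

The players follow $\gamma$, taking time $\ell$ per unit of its parameter, with interruptions. Let $\sigma_1,\sigma_2,\ldots$ enumerate the rationals in $[0,3]$. At parameter $\sigma_k$, the motion pauses for a probe of duration $2^{-k}\ell$. Counted from the start of $\gamma$, this probe begins at time
\begin{align}
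\ell\Big(\sigma_k+\sum_{l:\,\sigma_l<\sigma_k}2^{-l}\Big)\,,
\end{align}
which is known to all. The probe intervals are disjoint and have total length $\ell$. Each action is the sum of two absolutely continuous functions, the paused nominal motion and the probing motion. Their derivatives are bounded by one. The first derivative vanishes on the probe intervals, and the second vanishes almost everywhere outside them. Hence the rate bound holds. The whole motion is chosen at the start of the step.

Player $i$ learns $\phi_i(\sigma)=g_i(\gamma(\sigma))$ at every rational $\sigma$, and therefore everywhere by continuity. It hears the link exactly when $\phi_i(1)\neq\phi_i(0)$. In that case, it obtains $\nu$ from the identity
\begin{align}
\int_0^3\phi_i\,d\sigma=2\int_0^1\phi_i\,d\sigma+\nu\phi_i(1)+(1-\nu)\phi_i(0)\,. \label{eq:decode}
\end{align}
\end{proof}

We fix an injection from finite lists of real numbers into $[0,1]$, so that one transmission can carry such a list. Section~\ref{sec6} replaces these lists by finitely many bits.

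A \textit{library} is a finite ordered list of links. Its \textit{graph} has the players as vertices, with an arc $j\to i$ whenever $i$ hears a link with sender $j$. A \textit{group} is a strongly connected component of this graph, and its \textit{label} is its smallest member. For the empty library, the groups are the individual players.

\begin{lemma}\label{lem:exchange}
Suppose that the library has $M$ links and that each player holds a finite list of data. In time $5NM\ell$, every player can learn its group and the data of all members of that group.
\end{lemma}

\begin{proof}
Play the library $N$ times. In the first pass, each player learns its incoming arcs, and then forms a record consisting of its index, these arcs, and its data. In the later passes, each sender transmits all the records it holds. After these $N-1$ passes, Player $i$ holds the record of every player from which a directed path leads to $i$. Every closed walk through $i$ uses only such players, so the records determine its group.
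\end{proof}

We call this procedure an \textit{exchange}. A sender need not know who hears it. All players replay all links, including those that are of no use to them.

\section{Nash Equilibrium Seeking by Growing Groups}\label{sec4}

A \textit{solver of duration $T$} provides, for every $\ell\in(0,1]$, a law with the following property. Each player is privately given an interval $Y_i\subseteq[0,1]$ of length at most $\ell$ that contains its current action. For every game satisfying Assumption~\ref{as:mon}, the profile after time $T\ell$ belongs to $E(Y)$. The rate bounds hold throughout, and the profile leaves $Y$ only during probes. A solver can always be lengthened by waiting.

We first construct a slow solver. We then describe a procedure that calls a given solver only on small boxes.

\subsection{A First Solver}

\begin{lemma}\label{lem:bisect}
There is a solver of duration $12^NN!$.
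\end{lemma}

\begin{proof}
Set $U_0=0$ and $U_n=4n(U_{n-1}+2)$, so that $U_n\leq12^nn!$. We prove by induction that duration $U_n$ suffices when all players outside a publicly known set $A$ of size $n$ are frozen. For $n=0$, the box is a point and there is nothing to do.

For $n\geq1$, run cycles $k=0,1,\ldots$, with $\ell_k=(3/4)^k\ell$. In cycle $k$, treat each $i\in A$ in turn as follows, writing $Y$ for the current box.
\begin{enumerate}[label=(\alph*)]
\item Player $i$ moves to the midpoint $m$ of $Y_i$, in time $\ell_k$.
\item With Player $i$ frozen at $m$, the players run the solver for $A\setminus\{i\}$, in time $U_{n-1}\ell_k$. Call the resulting profile $z$.
\item The players probe at $z$, in time $\ell_k$. Player $i$ replaces $Y_i$ by $[m-w_i/4,\beta_i]$ if $g_i(z)\geq0$, and by $[\alpha_i,m+w_i/4]$ otherwise.
\end{enumerate}
The new box $Y'$ contains $z$. We claim that $E(Y')\subseteq E(Y)$.

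This is clear if $w_i=0$. Suppose that $w_i>0$ and $g_i(z)\geq0$, the other case being symmetric. By (b), $R(z;Y)=g_i(z)e_i$, where $e_i$ is the $i$th unit vector. There is a point $z^*\in E(Y)$ with $z_i^*\geq m$. Indeed, if $g_i(z)=0$ we may take $z^*=z$, and otherwise (\ref{eq:key}) shows that every point of $E(Y)$ qualifies.

Now let $v\in E(Y')\setminus E(Y)$. The two residuals at $v$ can differ only because of the new face. Hence $v_i=m-w_i/4$, $g_i(v)<0$, and $R(v;Y)=g_i(v)e_i$. This gives $\langle R(v;Y),z^*-v\rangle<0$, contrary to (\ref{eq:key}), and proves the claim.

Each cycle multiplies all side lengths by $3/4$. The boxes therefore shrink to a point, to which the profile converges. By the claim, each of them meets the closed equilibrium set of the original box, so the limit belongs to that set. The total time is $\sum_kn(U_{n-1}+2)\ell_k=U_n\ell$.
\end{proof}

\subsection{Cuts from Small Boxes}

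Fix a box $Y$, a profile $x\in Y$, a nonempty set $C$ of players, and $\rho\in(0,1/2]$. For $\xi\in[0,1]^C$, let $\Lambda(\xi)$ be the profile with coordinates $\alpha_i+w_i\xi_i$ for $i\in C$ and $x_i$ for $i\notin C$. For $c\in[0,1]^C$, define the small box
\begin{align}
B(c)=\Lambda\big(\{\xi\in[0,1]^C:\|\xi-c\|_\infty\leq\rho\}\big)\,.
\end{align}
A \textit{query} at $c$ returns a point $z\in E(B(c))$ and the vector
\begin{align}
u=\big(w_iR_i(z;Y)\big)_{i\in C}\,. \label{eq:u}
\end{align}
A frozen player has zero residual. Thus $u=0$ exactly when $R_i(z;Y)=0$ for all $i\in C$.

The \textit{cutting procedure} starts with $K=[0,1]^C$ and queries the centroid $c$ of $K$. If $u\neq0$, it makes the cut
\begin{align}
K\leftarrow\{\xi\in K:\langle\hat u,\xi-c\rangle\geq0\}\,,\quad\text{where}\quad\|\hat u-u\|_1\leq\frac{\rho}{2}\|u\|_1\,, \label{eq:cut}
\end{align}
and repeats. We take $\hat u=u$ until Section~\ref{sec6}.

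\begin{lemma}\label{lem:cuts}
The cutting procedure makes at most $3N\ln(2/\rho)$ cuts.
\end{lemma}

\begin{proof}
Let $Z=\Lambda([0,1]^C)$, and fix $z^*=\Lambda(\xi^*)\in E(Z)$. Consider a query at $c$. If $u_i>0$, then $z_i$ is the upper endpoint of the $i$th side of $B(c)$, and $z_i\neq\beta_i$. Hence $z_i=\alpha_i+w_i(c_i+\rho)$. Likewise, $u_i<0$ gives $z_i=\alpha_i+w_i(c_i-\rho)$. Applying (\ref{eq:key}) on $Z$, we obtain
\begin{align}
0\leq\langle R(z;Z),z^*-z\rangle=\langle u,\xi^*-c\rangle-\rho\|u\|_1\,.
\end{align}
For every $\xi\in[0,1]^C$ with $\|\xi-\xi^*\|_\infty\leq\rho/2$, it follows that
\begin{align}
\langle\hat u,\xi-c\rangle\geq\rho\|u\|_1-\frac{\rho}{2}\|u\|_1-\|\hat u-u\|_1\geq0\,.
\end{align}
These points survive every cut, and their volume is at least $(\rho/2)^N$. On the other hand, $\hat u\neq0$ in (\ref{eq:cut}). By Gr\"unbaum's theorem (see the Appendix), each cut multiplies the volume of $K$ by at most $1-1/e<e^{-1/3}$. Comparing the two bounds proves the lemma.
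\end{proof}

\subsection{Rounds of Group Responses}\label{sec:rounds}

Suppose that a solver of duration $T\geq1$ is available, and call it the \textit{inner solver}. Set
\begin{align}
\rho=\frac{1}{2T}\,,\qquad Q=\lfloor3N\ln(4T)\rfloor+1\,,\qquad S=2N-1\,.
\end{align}
Let $Y$ have sides at most $\ell$, let $x^0\in Y$ be the current profile, and let the library $\mathcal{L}_0$ be empty. We write $G_s$ for the graph of $\mathcal{L}_s$. Player $i$ is \textit{dissatisfied} at $x^s$ if $R_i(x^s;Y)\neq0$. Round $s=1,\ldots,S$ has three parts, and all its exchanges use $\mathcal{L}_{s-1}$.

\medskip\noindent\textbf{Part 1: forming groups.}
The players probe at $x^{s-1}$, in time $\ell$, and perform an exchange. Each learns its group in $G_{s-1}$ and whether that group has a dissatisfied member. If it does, the group is \textit{active}. Members of inactive groups set $x_i^s=x_i^{s-1}$.

\medskip\noindent\textbf{Part 2: responding.}
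Every active group $C$ runs the cutting procedure with $x=x^{s-1}$, each member keeping a copy of $K$. There are $Q$ iterations, each consisting of $N$ slots followed by one exchange.

Slot $k$ belongs to the active, unfinished group with label $k$, if there is one. In time $\ell$, its members move to their coordinates of $\Lambda(c)$, while every other player $i$ moves to $x_i^{s-1}$. All players then run the inner solver. The members use their sides of $B(c)$, and every other player uses the singleton $\{x_i^{s-1}\}$. These sides are at most $2\rho\ell=\ell/T$, so the call takes time $\ell$. A probe of duration $\ell$ ends the slot. A player who does not own the slot behaves in the same way whoever owns it, and also if nobody does.

In the exchange, the members share the components of (\ref{eq:u}). If $u\neq0$, they make the cut. If $u=0$, the group is finished and each member sets $x_i^s=z_i$. By Lemma~\ref{lem:cuts}, every active group finishes within $Q$ iterations.

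\medskip\noindent\textbf{Part 3: recording links.}
For $1\leq k\leq N$ and $0\leq j\leq N$, define the profile $p^{s,k,j}$ by
\begin{align}
p_i^{s,k,j}=\begin{cases}
x_i^s\,, & \text{if the group of $i$ has label $k$, or if } i\leq j\,,\\
x_i^{s-1}\,, & \text{otherwise}\,.
\end{cases} \label{eq:links}
\end{align}
Each player can compute its own coordinate. The library $\mathcal{L}_s$ is obtained by appending to $\mathcal{L}_{s-1}$ the $N^2$ links $(p^{s,k,j-1},p^{s,k,j},j)$, for $1\leq k,j\leq N$, in lexicographic order. Finally, the players move to $x^s$, in time $\ell$.

\section{Convergence Analysis}\label{sec5}

Simultaneous best responses may cycle forever when the groups are fixed. The next lemma explains why this cannot happen when the groups are allowed to merge.

\begin{lemma}\label{lem:chain}
Let $G_0\subseteq\cdots\subseteq G_S$ be directed graphs on the same $N$ vertices, and let $i_0,\ldots,i_S$ be vertices. Suppose that, for each $s=1,\ldots,S$,
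\begin{enumerate}[label=(\roman*)]
\item $G_s$ contains a directed path from $i_{s-1}$ to $i_s$, and
\item $i_{s-1}$ and $i_s$ lie in different strongly connected components of $G_{s-1}$.
\end{enumerate}
Then $S\leq2N-2$.
\end{lemma}

\begin{proof}
There are at most $N-1$ indices $s\geq1$ for which $i_s$ has not appeared earlier in the sequence. For any other index, $i_s=i_t$ with $t<s$. By (i), the graph $G_s$ contains a walk from $i_t$ to $i_{s-1}$ and a path from $i_{s-1}$ to $i_s$. Hence $i_{s-1}$ and $i_s$ lie in one component of $G_s$. Components never split, so by (ii) their number has decreased. This also happens at most $N-1$ times.
\end{proof}

\begin{proposition}\label{prop:fast}
If the inner solver has duration $T\geq1$, the procedure of Section~\ref{sec:rounds} is a solver of duration
\begin{align}
\Psi(T)=110N^6\ln(4T)\,.
\end{align}
\end{proposition}

\begin{proof}
Consider round $s$ and a group $C$ with label $k$. At $p^{s,k,0}$, the members of $C$ have their new actions and everyone else has the old action. Whether or not $C$ is active,
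\begin{align}
R_i(p^{s,k,0};Y)=0\,,\quad\forall i\in C\,. \label{eq:satisfied}
\end{align}
Suppose that $i\in C$ is dissatisfied at $x^s=p^{s,k,N}$. Its own action is the same at $p^{s,k,0}$ and $p^{s,k,N}$, so $g_i$ must differ at these profiles. Therefore, for some $j$,
\begin{align}
g_i(p^{s,k,j-1})\neq g_i(p^{s,k,j})\,. \label{eq:culprit}
\end{align}
The two profiles in (\ref{eq:culprit}) are distinct. By (\ref{eq:links}), this forces $j\notin C$ and $x_j^s\neq x_j^{s-1}$. The group of $j$ was therefore active, and it contains a player $i'$ who was dissatisfied at $x^{s-1}$. The graph $G_{s-1}$ contains a path, possibly of length zero, from $i'$ to $j$, and $G_s$ contains the arc $j\to i$. Moreover, $i'$ and $i$ lie in different components of $G_{s-1}$.

If any player were dissatisfied at $x^S$, repeating this argument backward would give a sequence $i_0,\ldots,i_S$ as in Lemma~\ref{lem:chain}. This is impossible for $S=2N-1$. Hence $x^S\in E(Y)$.

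It remains to count the time. The library has at most $2N^3$ links, because replaying a link adds no new ones. An exchange thus takes at most $10N^4\ell$, and a round takes at most
\begin{align}
\big(2+10N^4+Q(3N+10N^4)\big)\ell\leq11(Q+1)N^4\ell\,.
\end{align}
Since $Q+1\leq5N\ln(4T)$ and $S<2N$, the total is at most $\Psi(T)\ell$. All motions obey the rate bounds, and only probes leave $Y$.
\end{proof}

From now on, let
\begin{align}
T_N=6000N^6\ln N\,.
\end{align}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:info}, with exact measurements and arithmetic and with infinitely many probes allowed, there is a deterministic law with the following property. For every game satisfying Assumption~\ref{as:mon} and every $\theta(0)\in X$, the trajectory stays in $X$, obeys (\ref{eq:rate}), and satisfies
\begin{align}
\theta(t)=\theta^*\,,\quad\forall t\geq\tau T_N\,,
\end{align}
for some Nash equilibrium $\theta^*$.
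\end{theorem}

\begin{proof}
Put $a=110N^6$ and $T_*=4a\ln a$. Since $16\ln a\leq a$, we have
\begin{align}
\Psi(T_*)=a\ln(16a\ln a)\leq2a\ln a=T_*/2\,.
\end{align}
For $T\geq1$, the function $\Psi$ is increasing and $\Psi(T)/T$ is decreasing. Hence $\Psi(T)\leq\frac12\max\{T,T_*\}$.

Start from Lemma~\ref{lem:bisect} and apply Proposition~\ref{prop:fast} repeatedly, at least once, each time taking the previous solver as the inner solver. After finitely many applications, the duration is at most $T_*$. As $110\leq N^7$, we have $T_*\leq440\cdot13\,N^6\ln N\leq T_N$. The timetable is built by finitely many levels of concatenation, each over a finite list or a sequence, so it is well ordered.

The players run this solver with $Y=X$ and $\ell=1$, and then stop. Undoing the normalization gives the result.
\end{proof}

The theorem also covers vector actions in boxes, with a rate bound on each coordinate and $N$ equal to the total dimension. Each coordinate acts as a player with its owner's payoff. By (\ref{eq:mon}), that payoff is concave in the owner's whole action, so $E(X)$ is still the set of Nash equilibria.

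We next consider unconstrained actions, as in \cite{ROKB}. The natural benchmark is the time needed by players who already know an equilibrium.

\begin{corollary}\label{cor:global}
Let the action space be $\mathbb{R}^N$, and replace $\tau$ in Assumption~\ref{as:info} by common design constants $t_0,\varepsilon>0$. In the measurement model of Theorem~\ref{thm:main}, there is a law obeying (\ref{eq:rate}) with the following property. Suppose that the game is $C^1$, satisfies (\ref{eq:mon}) on $\mathbb{R}^N$, and has a Nash equilibrium $\theta^*$. Put $t^*=\max_i|\theta_i(0)-\theta_i^*|/r_i$. Then $\theta(t)$ converges to a Nash equilibrium $z$, and
\begin{align}
\|\theta(t)-z\|_\infty\leq\varepsilon\,,\quad\forall t\geq8T_N\max\{t_0,t^*\}\,.
\end{align}
\end{corollary}

\begin{proof}
In stage $k=0,1,\ldots$, apply Theorem~\ref{thm:main} from the current profile on the box $|\theta_i-\theta_i(0)|\leq2^kr_it_0$. Keep all probe excursions below $2^{-k}\varepsilon$. The stage lasts $2^{k+1}t_0T_N$.

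The first stage with $2^kt_0>t^*$ ends by time $8T_N\max\{t_0,t^*\}$, at an equilibrium $z$ of a box that has $\theta^*$ in its interior. Each term $g_i(z)(\theta_i^*-z_i)$ is nonpositive, and it is negative if $g_i(z)\neq0$. Their sum is nonnegative by (\ref{eq:mon}) and $g(\theta^*)=0$. Thus $g(z)=0$, and $z$ is a Nash equilibrium on $\mathbb{R}^N$.

In every later stage, no group of the outermost procedure is active. All links have $p=q=z$, and all inner calls use the box $\{z\}$. Only the probes move the profile, which proves both claims.
\end{proof}

\section{Finitely Many Inexact Measurements}\label{sec6}

The deadline does not rest on exact measurements. Call a law \textit{finite} if its motions have finitely many linear pieces and it uses finitely many payoff samples. A profile is an \textit{$\varepsilon$-Nash equilibrium} if no player can gain more than $\varepsilon$ by deviating. In this section, $\|\cdot\|$ is the Euclidean norm.

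\begin{theorem}\label{thm:finite}
Consider Assumption~\ref{as:info} in normalized variables. For every $L,\varepsilon>0$, there are $\delta>0$ and a finite law, both depending on $N$, $L$ and $\varepsilon$, with the following property. Suppose that the game satisfies Assumption~\ref{as:mon}, that $|g_i|\leq L$ for all $i$, and that $g$ is $L$-Lipschitz. Let each payoff sample have an arbitrary error of magnitude at most $\delta$. Then, from every initial profile, the trajectory stays in $X$, obeys the rate bounds, and rests at an $\varepsilon$-Nash equilibrium from time $T_N$ on.
\end{theorem}

\begin{proof}
\textit{Regularization.} Each player subtracts $\varepsilon\theta_i^2/2$ from its payoff. An $(\varepsilon/2)$-Nash equilibrium of the new game is an $\varepsilon$-Nash equilibrium of the original one. After replacing $L$ by $L+\varepsilon$, we may therefore assume
\begin{align}
\langle g(x)-g(x'),x-x'\rangle\leq-\mu\|x-x'\|^2\,,\quad\mu=\varepsilon\,.
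\end{align}
Every box $Y$ now has a unique equilibrium $z^*(Y)$. For $z\in Y$, define the gap $\Gamma_i(z)=\max_{v\in Y_i}g_i(z)(v-z_i)$. By concavity, it bounds the gain of Player $i$ from deviating within $Y_i$. We have
\begin{align}
\mu\|z-z^*(Y)\|^2&\leq\langle g(z),z^*(Y)-z\rangle\leq\sum_i\Gamma_i(z)\,, \label{eq:gap1}\\
|\Gamma_i(z)-\Gamma_i(z')|&\leq|g_i(z)-g_i(z')|+L|z_i-z_i'|\leq2L\|z-z'\|\,. \label{eq:gap2}
\end{align}

A \textit{finite solver of duration $T$} is defined like a solver, with one change. For each $\ell\in(0,1]$ and each tolerance $\eta>0$, it provides a finite law and a positive admissible sample error, such that the profile after time $T\ell$ lies in $Y$ and within $\eta$ of $z^*(Y)$. The law and the error may depend on $N,L,\mu,\ell,\eta$, but $T$ may not depend on $\ell$ or $\eta$. By (\ref{eq:gap2}), it suffices to construct a finite solver of duration $T_N$ and to use it on $X$ with $\eta=\varepsilon/(4L)$.

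\smallskip\noindent\textit{Probes and transmissions.}
A difference quotient with step $h$ estimates $g_i$ with error at most $Lh/2+2\delta/h$. Choosing first $h$ and then $\delta$ gives any required accuracy within any allotted probe duration.

In Lemma~\ref{lem:pulse}, probe only on a finite uniform grid of $[0,3]$ that contains $0$ and $1$, with total probing time $\ell$. Since $\phi_i$ is $L$-Lipschitz, Riemann sums give the integrals in (\ref{eq:decode}) to any required accuracy. Fix any positive lower bound on $|g_i(p)-g_i(q)|$ and any finite set of messages. A fine enough grid and accurate enough probes then make decoding error-free for every receiver that meets the lower bound.

\smallskip\noindent\textit{A first finite solver.}
Let $P_Y$ be the projection onto $Y$, which acts coordinatewise. The map $x\mapsto P_Y(x+\mu L^{-2}g(x))$ fixes $z^*(Y)$ and has Lipschitz constant at most $\sqrt{1-\mu^2/L^2}\leq\lambda$, where $\lambda=1-\mu^2/(2L^2)$. The players iterate this map using probed values. For any fixed number of iterations, sufficiently accurate probes keep the $n$th iterate within $2\lambda^n\sqrt N\ell$ of $z^*(Y)$. Allot time $\lambda^n\ell$ to the probe at that iterate and $4\lambda^n\sqrt N\ell$ to the next move. This gives a finite solver of duration $5\sqrt N/(1-\lambda)=10\sqrt NL^2/\mu^2$.

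\smallskip\noindent\textit{The rounds with tolerances.}
We show that a finite solver of duration $T\geq1$ yields one of duration $\Psi(T)$. Given $\eta$, set $\zeta=\mu\eta^2/(10N^2)$, and make three changes to Section~\ref{sec:rounds}.

First, when a link is played for the first time, each player other than the sender estimates $|g_i(p)-g_i(q)|$ with error at most $\zeta/N$. It declares that it hears the link if the estimate is at least $2\zeta/N$, and it never revises this decision. Every link that is heard has a true difference of at least $\zeta/N$. Every link with a true difference above $3\zeta/N$ is heard.

Second, Player $i$ estimates $\Gamma_i(x^s)$ with error at most $\zeta$. It is dissatisfied at $x^s$ if the estimate exceeds $5(s+1)\zeta$.

Third, a query at $c$ now ends at a point $z\in B(c)$ close to $\bar z=z^*(B(c))$. Let $u$ be the vector (\ref{eq:u}) at $\bar z$. Its component $u_i$ equals $w_ig_i(\bar z)$, except that a positive value is replaced by zero if $c_i+\rho\geq1$, and a negative value is replaced by zero if $c_i-\rho\leq0$. This is a $1$-Lipschitz function of $g_i(\bar z)$ that Player $i$ knows. The player applies it to the probed value of $g_i(z)$ and rounds the result to a finite grid, obtaining $\hat u_i$. We choose the inner tolerance, the probe accuracy and the grid so that
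\begin{align}
\|\hat u-u\|_1\leq\rho\zeta/4\,,\qquad2L\|z-\bar z\|\leq\zeta\,.
\end{align}
If $\|\hat u\|_1>\zeta$, the group cuts with $\hat u$. Then $\|u\|_1\geq\zeta/2$, so (\ref{eq:cut}) holds and Lemma~\ref{lem:cuts} applies. Otherwise the group finishes at $z$. In that case, $\Gamma_i(\bar z)\leq|u_i|\leq2\zeta$ for every member, and (\ref{eq:gap2}) gives $\Gamma_i(z)\leq3\zeta$.

All messages now belong to a finite set, so the exchanges can be made error-free. There are finitely many probes and inner calls, and their required accuracies are fixed in advance. Hence one positive $\delta$ serves for all of them. The time allotted to each part is unchanged.

\smallskip\noindent\textit{Convergence of the rounds.}
For a group $C$ with label $k$ in round $s$, active or not, (\ref{eq:satisfied}) is replaced by
\begin{align}
\Gamma_i(p^{s,k,0})\leq(5s+1)\zeta\,,\quad\forall i\in C\,.
\end{align}
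Suppose that $i\in C$ and $\Gamma_i(x^s)>(5s+4)\zeta$. Its own action is the same at $p^{s,k,0}$ and $x^s$, so by (\ref{eq:gap2}) the values of $g_i$ there differ by more than $3\zeta$. They therefore differ by more than $3\zeta/N$ across one of the $N$ links, and that link is heard. The links of round $S$ are never played, so for these we define the arcs of $G_S$ by this last inequality.

As before, the sender belongs to a different, active group. That group has a member $i'$ who was dissatisfied at $x^{s-1}$, and hence $\Gamma_{i'}(x^{s-1})>(5(s-1)+4)\zeta$. The backward argument in Proposition~\ref{prop:fast} and Lemma~\ref{lem:chain} now give
\begin{align}
\Gamma_i(x^S)\leq(5S+4)\zeta<10N\zeta\,,\quad\forall i\,.
\end{align}
By (\ref{eq:gap1}), $\|x^S-z^*(Y)\|\leq\eta$. Thus we have a finite solver of duration $\Psi(T)$.

As in Theorem~\ref{thm:main}, finitely many repetitions of this construction reduce the duration from $10\sqrt NL^2/\mu^2$ to at most $T_N$.
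\end{proof}

The number of samples may be very large and $\delta$ very small. Theorem~\ref{thm:finite} bounds the physical time, and it gives no polynomial bound on computation or measurement precision.

\section{An Example and a Lower Bound}\label{sec7}

Consider the zero-sum game $J_1=-J_2=(\theta_1-a)(\theta_2-b)$ on $[0,1]^2$, with unknown $a,b\in(0,1)$. Near the equilibrium $(a,b)$, the pseudo-gradient flow moves along ellipses for every choice of positive constant gains, and so it does not converge.

Now start the rounds at $x^0=(0,0)$. Only Player~2 is dissatisfied, and $x^1=(0,1)$. This move changes $g_1$ and creates the arc $2\to1$. In the second round, only Player~1 is dissatisfied, and $x^2=(1,1)$. This creates the arc $1\to2$. Individual best responses would continue around the square forever. Here the two players form one group in the third round, and its response is $x^3=(a,b)$.

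In this example the influence between the players is present everywhere. The next family hides it in small regions. It adapts the hypercube lower bound for convex body chasing \cite{FL,Sellke} to smooth games.

By a \textit{central controller} we mean any deterministic rule that assigns to each game a trajectory obeying the rate bounds, subject to one condition. If a second game agrees with the first near every profile visited before time $t$, then the two trajectories agree on $[0,t]$. Such a controller may use all actions, all payoffs and all their derivatives along the trajectory.

\begin{theorem}\label{thm:lower}
Let $X=[0,1]^N$ and $r_i=1$, so that $\tau=1$. For every central controller, initial profile, and $\eta\in(0,1/2)$, there is a $C^\infty$ strongly monotone game whose equilibrium $\theta^*$ satisfies
\begin{align}
\|\theta(t)-\theta^*\|_\infty>\eta\,,\quad\forall t<N(1/2-\eta)\,.
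\end{align}
\end{theorem}

\begin{proof}
Choose a smooth $\chi:\mathbb{R}\to[0,1]$ that vanishes outside $(-\eta,\eta)$ and has $\chi(0)=1$. For $\theta^*\in\{0,1\}^N$ and $\lambda\in(0,1)$, set
\begin{align}
J_i(\theta)=-\frac{\lambda^{2i}}{2}\big(\theta_i-f_i(\theta)\big)^2\,,\qquad f_i(\theta)=\frac12+\Big(\theta_i^*-\frac12\Big)\prod_{j<i}\chi(\theta_j-\theta_j^*)\,.
\end{align}
The Jacobian of $g$ is $-W(I-A(\theta))$, where $W=\operatorname{diag}(\lambda^{2i})$ and $A$ is strictly lower triangular, with entries bounded by $\|\chi'\|_\infty$. The matrix $W^{1/2}AW^{-1/2}$ has entries $\lambda^{i-j}A_{ij}$, so its norm is at most $N\lambda\|\chi'\|_\infty$. Fix $\lambda$ so that this is at most $1/2$. Then all $2^N$ games are strongly monotone. Since $g(\theta^*)=0$, the equilibrium is $\theta^*$.

Let $t_0=0$, and let $t_k$ be the first time at which $|\theta_j-\theta_j^*|\leq\eta$ for all $j\leq k$. These times are nondecreasing in $k$. Before $t_k$, every $f_i$ with $i>k$ equals $1/2$ near the current profile. Hence $t_k$ and the trajectory on $[0,t_k]$ depend only on $\theta_1^*,\ldots,\theta_k^*$.

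We can therefore choose the coordinates of $\theta^*$ in order. If some $t_k$ is infinite, there is nothing more to prove. Otherwise, let $\theta_{k+1}^*$ be an endpoint of $[0,1]$ farthest from $\theta_{k+1}(t_k)$. The rate bound gives $t_{k+1}\geq t_k+1/2-\eta$, and so $t_N\geq N(1/2-\eta)$.
\end{proof}

Letting $\eta\to0$ shows that no deadline below $\tau N/2$ can hold in Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec8}

We have shown that bounded update rates are compatible with a settling time that does not depend on the unknown payoffs. In monotone $C^1$ games on boxes, synchronized players who measure only their own payoffs can reach an exact Nash equilibrium in time $\mathcal{O}(\tau N^6\ln N)$, given exact measurements and infinitely many probes. With known regularity bounds, finitely many sufficiently accurate samples give any prescribed accuracy in the same time. In the worst case, a central controller can improve this deadline by at most a factor polynomial in $N$.

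The optimal dependence on $N$, between $N$ and $N^6\ln N$, remains open. It would also be useful to determine the best deadline at a fixed noise level or bandwidth, to dispense with the common clock, and to learn whether a smooth ES loop can meet a comparable deadline.

\section*{Appendix}

\subsection*{Existence of Solutions \cite[Corollary 2.2.5]{FP}}

Let $Y\subset\mathbb{R}^N$ be nonempty, compact and convex, and let $g:Y\to\mathbb{R}^N$ be continuous. Then there is $z\in Y$ such that $\langle g(z),v-z\rangle\leq0$ for all $v\in Y$.

\subsection*{Gr\"unbaum's Theorem \cite{Gr}}

Let $K\subset\mathbb{R}^n$ be compact and convex, with nonempty interior and centroid $c$. For every $u\neq0$,
\begin{align*}
\operatorname{vol}\{\xi\in K:\langle u,\xi-c\rangle\geq0\}\leq\Big(1-\frac1e\Big)\operatorname{vol}K\,.
\end{align*}

\end{document}
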